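# Overlap Inequalities for Log-Concave Likelihoods and Sharp Minorization of Two-Block Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Any set of multivariate normal priors with a common precision matrix is shown to overlap at least as much after updating by a log-concave likelihood function as before. The inequality extends to all homogeneous supermodular measures of overlap and to compositions of kernels. It is applied to the two-block Gibbs sampler for hierarchical models with normal prior structure. For the joint transition kernel, data never lower the optimal minorization constant of any set. For the $k$-step marginal kernel, the same is true if and only if the prior canonical correlations are all equal. For unequal correlations, the valid normal comparisons that are diagonal in canonical coordinates are characterized by a continued fraction. The worst total variation distance after $k$ steps from two given points, over all log-concave likelihood functions, is found exactly. In general normal data do not approach this worst case.

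**Keywords:** Gibbs sampler; minorization; log-concavity; Slepian inequality; total variation

## Introduction

This paper studies how data affect the minorization constants of a two-block Gibbs sampler. The setting is that of Nygren [1], a hierarchical model with multivariate normal priors and a log-concave likelihood function. There, the fact that the posterior variance never exceeds the prior variance (a case of the Brascamp–Lieb inequality [2]) is used to bound both constants of a Rosenthal [3] drift condition in terms of the prior. The minorization condition is handled differently, by placing a normal density under the transition kernel. This costs a determinant factor that can be exponentially small in the dimension, however small the set of starting points.

We ask whether the minorization constant can also be read off from the prior. For a kernel $K$ and a set $C$, the largest $\epsilon$ such that $K(x,\cdot)\ge\epsilon q$ for some density $q$ and all $x\in C$ is

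$$\epsilon(K,C)=\int\inf_{x\in C}K(x,y)\,dy.$$

(We use this notation only for kernels that are continuous in $x$.) Can log-concave data make this number smaller than it is without data, and if so, by how much?

The sharp comparisons of this type that we know of involve two starting points. Gopi, Lee and Liu [4] showed that a strongly log-concave density and a Lipschitz tilt of it are at least as hard to distinguish as two normal densities. Two-point bounds for diffusions and for contracting iterations with normal noise follow from reflection coupling [5] and from the shift arguments of [6–8]. Such bounds do not control $\epsilon(K,C)$, since densities can overlap in pairs and have no common part. Comparisons for arbitrary sets are available when both families are normal. They descend from Slepian's inequality [9] and include the results of Mourtada [10] for upper envelopes and of Aishwarya and Li [11] for entropy.

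Our first main result compares log-concave posteriors with their normal priors over arbitrary sets. Our second carries the comparison through a composition of kernels whose precision matrices need not be proportional, which is the situation in a Gibbs sampler with unequal canonical correlations. A matrix inequality and an explicit family of likelihood functions then show that the resulting bounds cannot be improved. The exact total variation formula that follows appears to be new even though it concerns only two points.

The next section states the overlap and matrix inequalities. We then describe the model and the sampler, derive the minorization bounds, and close with a short discussion. The longer proofs are in three appendices.

## Main Theorems

Throughout, $Z$ is a standard normal vector of the appropriate dimension, $\phi$ is its density, and $\Phi$ is the univariate standard normal distribution function. Symmetric matrices are compared in the positive semi-definite order, $|x|_J^2=x^TJx$, and $\|\cdot\|$ is total variation distance. A *kernel* is a jointly measurable function $K(x,y)$ that is a probability density in $y$. Log-concave functions are finite, and are positive on a set of positive measure.

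### Overlap Inequalities

**Definition 1** *An overlap function is a continuous $F:[0,\infty)^n\to\mathbf R$ such that $F(tz)=tF(z)$ for $t\ge0$ and $F(z\vee z')+F(z\wedge z')\ge F(z)+F(z')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. For vectors $a_1,\dots,a_n$ we write*

$$G_F(a_1,\dots,a_n)=\int F(\phi(y-a_1),\dots,\phi(y-a_n))\,dy.$$

The main example is $\min_iz_i$. For weights $p_i\ge0$, another is $-\max_ip_iz_i$, which governs the Bayes error in choosing among $n$ hypotheses.

**Definition 2** *A matrix $J\ge0$ is a normal bound for a kernel $K$ if, for every $n$, every overlap function $F$ and all $x_1,\dots,x_n$,*

$$\int F(K(x_1,y),\dots,K(x_n,y))\,dy\ \ge\ G_F(J^{1/2}x_1,\dots,J^{1/2}x_n).\tag{1}$$

Taking $F=\min$ and exhausting a countable dense subset of $C$ gives

$$\epsilon(K,C)\ \ge\ \epsilon_J(C):=\int\inf_{x\in C}\phi(y-J^{1/2}x)\,dy.\tag{2}$$

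For two points no continuity is needed, and we get

$$\|K(x,\cdot)-K(x',\cdot)\|\le2\Phi(|x-x'|_J/2)-1\le|x-x'|_J.\tag{3}$$

By Claim 1 in Appendix A, $G_F$ depends only on pairwise distances. Hence the kernel $x\mapsto\mathcal N(\Lambda x+c,\Sigma)$ satisfies (1) and (2) with equality for $J=\Lambda^T\Sigma^{-1}\Lambda$.

**Theorem 1** *Let $\pi(\cdot|m,P)$ be the normal prior with mean $m$ and precision $P$, and let $\pi(\cdot|m,P,\mathbf y)$ be the posterior under a log-concave likelihood function $f(\mathbf y|\cdot)$. Then $P$ is a normal bound for the kernel $m\mapsto\pi(\cdot|m,P,\mathbf y)$. In particular, for every set $C$ of prior means,*

$$\int\inf_{m\in C}\pi(\beta|m,P,\mathbf y)\,d\beta\ \ge\ \int\inf_{m\in C}\pi(\beta|m,P)\,d\beta.$$

*More generally, if $P^D_{LB}\ge0$ and $f(\mathbf y|\beta)\exp(\frac12\beta^TP^D_{LB}\beta)$ is log-concave, then $P(P+P^D_{LB})^{-1}P$ is a normal bound.*

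*Proof* See Appendix A. □

Log-concavity cannot be dropped.

**Example 1** *Take the priors $\mathcal N(\pm1,1)$, and let the likelihood be the indicator of $|\beta|\ge a$. The overlap of the two posteriors is $2\Phi(-a-1)/[\Phi(-a-1)+\Phi(1-a)]$, which tends to $0$ as $a\to\infty$.*

**Remark 1** *Theorem 1 is not an instance of data processing. Unless the posteriors are normal, no Markov transition sends every prior to its posterior.*

*Proof* Take $P=I$, and let $Y$ be the output of such a transition when the input is $Z$. Comparing likelihood ratios shows that $E[e^{m^TZ}|Y]$ is a constant multiple of $e^{m^TY}$ for each $m$. So $Z-Y$ is independent of $Y$. Independent summands of a normal vector are normal by Cramér's theorem, so $Y$ is normal. □

The next result describes what happens when a posterior draw is passed to a further kernel. The matrices $L$ and $J$ need not commute.

**Theorem 2** *Let $L>0$, let $e^{-W}$ be log-concave, and define densities*

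$$p_\theta(x)\propto\exp\left(\theta^Tx-\tfrac12|x|_L^2-W(x)\right).\tag{4}$$

*Let $J$ be a normal bound for $K$. If $\sigma>0$ and $N=(1+2\sigma)L-\sigma^2J$ is positive definite, then $N^{-1}$ is a normal bound for the kernel $\theta\mapsto\int p_\theta(x)K(x,\cdot)\,dx$.*

*Proof* See Appendix A. □

### A Matrix Inequality

Fix $L\ge I$ and $k\ge1$. For $\sigma\in(0,\infty)^k$, consider the continued fraction

$$N_0=0,\qquad N_j=(1+2\sigma_j)L-\sigma_j^2(I+N_{j-1})^{-1}.\tag{5}$$

We call $\sigma$ *admissible* if $N_1,\dots,N_k$ are all positive definite. For symmetric matrices $L_1,\dots,L_k$, also define

$$V_0=0,\qquad V_j=L_j+L_j(I+V_{j-1})L_j.\tag{6}$$

The first recursion comes from iterating Theorem 2. The second describes a sampler that meets different normal data at each step.

We call a positive definite matrix *aligned* if its entries are non-negative in some orthonormal basis of eigenvectors of $L$. This covers every positive definite matrix that commutes with $L$. By changing the signs of basis vectors, it also covers those of size $2\times2$ and those of the form $\delta\delta^T+\eta I$.

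**Theorem 3** *Let $N$ be aligned. Then $N\le V_k$ for all $L_1,\dots,L_k>L$ if and only if $N\le N_k(\sigma)$ for some admissible $\sigma$.*

*Proof* See Appendix B. □

## The Model and the Sampler

As in [1], the prior is

$$\beta\,|\,\mu\sim\mathcal N(X\mu,P^{-1}),\qquad\mu\sim\mathcal N(\nu,P_0^{-1}),$$

where $\mu\in\mathbf R^d$, the matrices $P$ and $P_0$ are positive definite, and $X$ has full column rank. Fix $P^D_{LB}\ge0$. Let $\mathcal F$ be the class of likelihood functions for which

$$\tilde f(\beta)=f(\mathbf y|\beta)\exp(\tfrac12\beta^TP^D_{LB}\beta)$$

is log-concave. The *reference likelihood* has $\tilde f=1$. When $P^D_{LB}=0$, the class $\mathcal F$ consists of all log-concave likelihood functions, and the reference likelihood represents having no data.

One step of the sampler draws $\beta$ given $\mu$ and $\mathbf y$, and then draws a new $\mu$ given $\beta$. We write $Q$ for the joint kernel from the old $\mu$ to the new pair, and $Q^k_{\mathcal M}$ for the $k$-step kernel of the $\mu$-chain. Under the reference likelihood we write $\bar Q$ and $\bar Q^k_{\mathcal M}$. The scheme is closely related to the proximal sampler, whose contraction rates are studied in [12, 13].

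Put

$$A=P_0+X^TPX,\qquad R=X^TP(P+P^D_{LB})^{-1}PX,\qquad M=A^{-1/2}RA^{-1/2},\qquad L=M^{-1}.$$

Since $0<R\le X^TPX<A$, the eigenvalues of $M$ satisfy $1>\lambda_1\ge\dots\ge\lambda_d>0$. They are the squared canonical correlations between $\mu$ and $\beta$ under the reference likelihood. Up to a scalar, $R$ is the matrix of the quadratic drift function in [1]. We call $\xi=A^{1/2}\mu$ the *canonical coordinates*.

**Lemma 1** *Let $f\in\mathcal F$. In canonical coordinates, a step of the $\mu$-chain moves $\xi$ to $T+Z$, where $T$ is independent of $Z$ and has a density $p_\xi$ of the form (4). Every finite convex $W$ arises from some $f\in\mathcal F$, and the reference likelihood gives an affine $W$.*

*Proof* Let $c=A^{-1/2}P_0\nu$ and $T=c+A^{-1/2}X^TP\beta$. The new state is $\mathcal N(T,I)$ given $\beta$. Given the old state $\xi$, the law of $\beta$ is $\mathcal N(0,(P+P^D_{LB})^{-1})$ reweighted by $\tilde f(\beta)e^{\xi^TT}$. Under that normal law, $T\sim\mathcal N(c,M)$. Thus (4) holds with

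$$e^{-W(T)}=e^{c^TLT}E[\tilde f(\beta)|T].$$

This is log-concave because marginals of log-concave functions are log-concave [14]. For the converse, take $\tilde f=\exp(-W(T)-c^TLT)$. □

## Minorization Bounds for the Transition Kernels

### The Joint Transition Kernel

**Corollary 1** *For every $f\in\mathcal F$ and every set $C$, we have $\epsilon(Q,C)\ge\epsilon(\bar Q,C)=\epsilon_R(C)$.*

*Proof* The density of the new $\mu$ given $\beta$ does not involve the starting point, so it integrates out. By Theorem 1 and Claim 2(a), $R$ is a normal bound for $\mu\mapsto\pi(\cdot|X\mu,P,\mathbf y)$. Under the reference likelihood this kernel is normal and (2) is an equality. □

### The Marginal Transition Kernel

In this subsection $Q^k_{\mathcal M}$ is written in canonical coordinates.

**Theorem 4** *Let $k\ge1$ and let $N$ be aligned. The following are equivalent.*

1. *$N^{-1}$ is a normal bound for $Q^k_{\mathcal M}$ for every $f\in\mathcal F$.*
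2. *$\epsilon(Q^k_{\mathcal M},C)\ge\epsilon_{N^{-1}}(C)$ for every $f\in\mathcal F$ and every set $C$.*
3. *The same inequality holds for every $f\in\mathcal F$ and every two-point set $C$.*
4. *$N\le N_k(\sigma)$ for some admissible $\sigma$.*

*Item 4 implies the others for any positive definite $N$.*

*Proof* See Appendix C. □

For two points the worst case can be computed exactly.

**Theorem 5** *For all $k\ge1$ and all $\xi,\delta\in\mathbf R^d$,*

$$\sup_{f\in\mathcal F}\|Q^k_{\mathcal M}(\xi+\delta,\cdot)-Q^k_{\mathcal M}(\xi,\cdot)\|=2\Phi(\Delta_k/2)-1,\qquad\Delta_k^2=\inf_{\sigma\text{ admissible}}\delta^TN_k(\sigma)^{-1}\delta.$$

*Proof* See Appendix C. □

For comparison, suppose the data are normal, meaning that $\log f$ is quadratic. Then $p_\xi$ is normal with some precision $L'\ge L$. By Fact 1 in Appendix C, $Q^k_{\mathcal M}$ satisfies (1) with equality for

$$J=(L'+L'^2+\dots+L'^{2k})^{-1}.\tag{7}$$

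The reference likelihood has $L'=L$. The next example shows that data can reduce the overlap, and that non-normal data can reduce it more than any normal data.

**Example 2** *Let $X=P=I$, $P^D_{LB}=0$ and $P_0=\mathrm{diag}(1,9)$, so that $L=\mathrm{diag}(2,10)$. Let $\delta=(0,1)^T$.*

*For $k=1$ we have $N_1=\mathrm{diag}(2+4\sigma_1-\sigma_1^2,\ 10+20\sigma_1-\sigma_1^2)$, and admissibility means $\sigma_1<2+\sqrt6$. So $\Delta_1^2=1/(40+16\sqrt6)>1/80$. Without data, (7) gives $|\delta|_J^2=1/110$.*

*For $k=2$, the first entry of $I+N_1$ is at most $7$. Admissibility therefore forces $\sigma_2<14+\sqrt{210}<28.5$, and the second entry of $N_2$ is below $580$. Hence $\Delta_2^2\ge1/580$.*

*On the other hand, the tangent at $5/2$ to the convex function $x+x^2+x^3+x^4$ shows that for every $L'\ge L$,*

$$L'+L'^2+L'^3+L'^4\ \ge\ 87.25L'-154.6875I\ \ge\ \mathrm{diag}(19,717).$$

*So all normal data give $|\delta|_J^2\le1/717$.*

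### Properties Following from Theorem 4

We now return to the coordinates $\mu$, and write $s_k=\sum_{i=0}^{2k-1}\lambda_1^{-i}$. The three corollaries below are proved in Appendix C.

**Corollary 2** *The matrix $R/s_k$ is a normal bound for $Q^k_{\mathcal M}$ for every $f\in\mathcal F$, and no smaller multiple of $R$ has this property. For any centre $\mu^*$ and radius $r$, with $\rho=r/\sqrt{s_k}$,*

$$\epsilon\left(Q^k_{\mathcal M},\{|\mu-\mu^*|_R\le r\}\right)\ge E\,e^{-\rho|Z|-\rho^2/2}\ge e^{-\rho\sqrt d-\rho^2/2},\tag{8}$$

$$\epsilon\left(Q^k_{\mathcal M},\{|\mu-\mu^*|_A\le r\}\right)\ge e^{-\rho\sqrt{\mathrm{Tr}\,M}-\lambda_1\rho^2/2}.\tag{9}$$

When the data precision has no upper bound, the one-step minorization constant in [1] contains the factor $\prod_i(1+\lambda_i)^{-1/2}$. The bounds (8) and (9) have no such factor, and they tend to $1$ as $r\to0$ or $k\to\infty$.

**Corollary 3** *Fix $k\ge1$. The inequality $\epsilon(Q^k_{\mathcal M},C)\ge\epsilon(\bar Q^k_{\mathcal M},C)$ holds for every $f\in\mathcal F$ and every set $C$ if and only if $\lambda_1=\dots=\lambda_d$. In that case the reference likelihood gives equality in the first inequality of (8).*

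The condition holds whenever $\mu$ is a scalar. It also holds when $P^D_{LB}=0$ and $P_0$ is proportional to $X^TPX$.

Other overlap functions give other bounds. As one instance we bound the mutual information $\mathcal I$ between iterates, whose decay along the proximal sampler is studied in [15].

**Corollary 4** *For every $f\in\mathcal F$ and every initial law with finite variance,*

$$\mathcal I(\mu^0;\mu^k)\le\tfrac12\log\det\left(I+R\,\mathrm{Var}(\mu^0)/s_k\right).$$

*In stationarity, $\mathcal I(\mu^0;\mu^k)\le-\frac d2\log(1-\lambda_1^{2k})$. Equality holds for the reference likelihood when $\lambda_1=\dots=\lambda_d$.*

## Concluding Discussion

Under normal priors, every outcome of a log-concave experiment leaves the posteriors overlapping at least as much as the priors did. For the joint kernel of the two-block sampler, the reference likelihood is therefore the exact worst case for minorization on every set. For the marginal kernels, unequal canonical correlations allow the data to turn a displacement that would be forgotten quickly into one that is forgotten slowly. Recursion (5) measures exactly how much this can cost.

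Two questions remain open. We have not characterized the valid matrices $N$ that are not aligned, which can occur only for $d\ge3$. Also, when the correlations are unequal, Theorem 4 identifies the best aligned normal comparisons, but it does not give the exact worst case for an individual ellipsoid.

## Appendix A: Overlap Inequalities

We begin with a Slepian-type comparison. Its proof is the usual Gaussian interpolation, and special cases appear in [10, 11].

**Claim 1** *Every overlap function is concave. If $|b_i-b_j|\le|a_i-a_j|$ for all $i,j$, then $G_F(b_1,\dots,b_n)\ge G_F(a_1,\dots,a_n)$. The two configurations may lie in spaces of different dimensions.*

*Proof* Continuity and homogeneity give $|F(z)|\le\kappa\sum_iz_i$ for some $\kappa$. Convolve $x\mapsto F(e^{x_1},\dots,e^{x_n})$ with a smooth density of small compact support. This preserves homogeneity and supermodularity, and it bounds each derivative in $x$ by a multiple of $\sum_ie^{x_i}$. By dominated convergence it suffices to treat such smooth $F$ on $(0,\infty)^n$.

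The matrix with entries $z_iz_jF_{ij}(z)$, where $F_{ij}$ denotes a second partial derivative, has non-negative off-diagonal entries. Its rows sum to zero by homogeneity. It is therefore negative semi-definite, so $F$ is concave.

Let $Z'$ be a standard normal vector independent of $Z$, and put

$$z_i(t)=\exp\left(\sqrt{1-t}\,a_i^TZ+\sqrt t\,b_i^TZ'-\tfrac{1-t}2|a_i|^2-\tfrac t2|b_i|^2\right).$$

By homogeneity, $EF(z(0))=G_F(a)$ and $EF(z(1))=G_F(b)$. Gaussian integration by parts, followed by the vanishing of the row sums, gives

$$\begin{aligned}\frac d{dt}EF(z(t))&=\frac12\sum_{i,j}(b_i^Tb_j-a_i^Ta_j)E[z_iz_jF_{ij}]\\&=\frac14\sum_{i\ne j}\left(|a_i-a_j|^2-|b_i-b_j|^2\right)E[z_iz_jF_{ij}]\ \ge0.\qquad\square\end{aligned}$$

The next claim gives the rules for handling normal bounds. Part (b) adapts the shift argument of [6–8] to many points.

**Claim 2** *Let $J$ be a normal bound for $K$.*

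*(a) If $g$ is measurable and $|g(x)-g(x')|_J\le|x-x'|_{J'}$ for all $x,x'$, then $J'$ is a normal bound for $x\mapsto K(g(x),\cdot)$. In particular, every $J'\ge J$ is a normal bound for $K$.*

*(b) If $J>0$ and $S\ge0$, then $(J^{-1}+S)^{-1}$ is a normal bound for $K_S(x,\cdot)=EK(x+S^{1/2}Z,\cdot)$.*

*(c) Normal bounds pass to the limit when the matrices converge and the kernels converge in total variation for each $x$.*

*Proof* Part (a) follows from Claim 1. Part (c) follows from generalized dominated convergence, since $F$ is continuous and $|F(z)|\le\kappa\sum_iz_i$.

For (b), put $J'=(J^{-1}+S)^{-1}$, $h_i=S^{1/2}J'x_i$ and $v_i=x_i-S^{1/2}h_i=J^{-1}J'x_i$. Then

$$K_S(x_i,y)=\int\phi(z-h_i)K(v_i+S^{1/2}z,y)\,dz.$$

Since $F$ is concave and homogeneous, Jensen's inequality gives $F(\int\psi)\ge\int F(\psi)$ for integrable $\psi$ with values in $[0,\infty)^n$. Multiplying the arguments of $F$ by the positive constants $\phi(z-h_i)$ produces another overlap function, to which (1) applies for each fixed $z$. Hence

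$$\begin{aligned}\int F\big((K_S(x_i,y))_i\big)dy&\ge\iint F\big((\phi(z-h_i)K(v_i+S^{1/2}z,y))_i\big)\,dy\,dz\\&\ge\iint F\big((\phi(z-h_i)\phi(y-J^{1/2}v_i))_i\big)\,dy\,dz,\end{aligned}$$

where the common shift $J^{1/2}S^{1/2}z$ has been absorbed into $y$. The last expression is $G_F$ at the points $(h_i,J^{1/2}v_i)$. Their squared distances are $|x_i-x_j|_{J'}^2$, because $J'(S+J^{-1})J'=J'$. Claim 1 completes the proof. □

### Proof of Theorem 2

We insert a Langevin diffusion that preserves $p_\theta$ between the draw of $x$ and the application of $K$. Langevin dynamics were used in [8] to recover the two-point result of [4]. Here the diffusion has a time-dependent preconditioner, equal to the inverse of the current normal bound in $x$.

*Step 1: Reductions.* By Claim 2(a) and (c), we may replace $J$ by $J+\eta I$ for small $\eta>0$, so assume $J>0$. Changing $W$ on a null set makes it lower semicontinuous. Its Moreau envelopes are then convex, have Lipschitz gradients, and increase to $W$. The corresponding densities (4) converge in $L^1$ by dominated convergence. So we may assume that $U(x)=\frac12|x|_L^2+W(x)$ has a Lipschitz gradient. Convexity of $W$ gives

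$$(x-x')^T(\nabla U(x)-\nabla U(x'))\ge|x-x'|_L^2.\tag{10}$$

*Step 2: The interpolating matrices.* Let $b=1+1/\sigma$. For $0\le\tau<\log b$ define

$$J_\tau=e^{-2\tau}(b-e^\tau)\left(\sigma J+(e^\tau-1)L\right),\qquad B_\tau=\sigma(e^\tau-1)N^{-1},\qquad H_\tau=\frac{N}{\sigma e^\tau}.$$

Then $J_\tau>0$, $J_0=J$ and $B_0=0$. As $\tau\uparrow\log b$, we have $J_\tau\to0$ and $B_\tau\to N^{-1}$. Since $(b+1)L-\sigma J=N/\sigma$, differentiation gives

$$\dot J_\tau=-2J_\tau-2L+H_\tau,\qquad\dot B_\tau=H_\tau^{-1}.\tag{11}$$

Fix $0<\bar\tau<\log b$ and $\eta>0$, and let $D_\tau=\mathrm{diag}(B_\tau+\eta I,\,J_\tau)$, acting on pairs $(\theta,x)$.

*Step 3: Discrete dynamics.* Let $h=\bar\tau/n$ and $K_0((\theta,x),\cdot)=K(x,\cdot)$. For $0\le l<n$ and $\tau=lh$, define

$$K_{l+1}((\theta,x),\cdot)=EK_l\left(\left(\theta,\ x-hJ_\tau^{-1}(\nabla U(x)-\theta)+\sqrt{2h}\,J_\tau^{-1/2}Z\right),\cdot\right).$$

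We show by induction that $c_lD_{lh}$ is a normal bound for $K_l$, where $c_l=(1+\kappa h^2)^l$ and $\kappa\ge0$ does not depend on $n$ or $l$. The case $l=0$ follows from Claim 2(a).

Suppose the statement holds for $l$. By Claim 2(b) and $c_l\ge1$, adding the noise term gives a kernel with normal bound

$$c_l\,\mathrm{diag}\left(B_\tau+\eta I,\ J_\tau/(1+2h)\right).$$

It remains to apply Claim 2(a) to the drift step. For two inputs, write $u=\theta-\theta'$, $v=x-x'$ and $g=\nabla U(x)-\nabla U(x')$, so that $|g|=O(|v|)$. Using (10), then $2v^Tu\le|v|^2_{H_\tau}+|u|^2_{H_\tau^{-1}}$, and then (11), we obtain

$$\begin{aligned}&|u|^2_{B_\tau+\eta I}+\frac{|v-hJ_\tau^{-1}(g-u)|^2_{J_\tau}}{1+2h}\\&\qquad\le|(u,v)|^2_{D_\tau}+h\left(-2|v|^2_{J_\tau}-2|v|_L^2+2v^Tu\right)+O(h^2)(|u|^2+|v|^2)\\&\qquad\le|(u,v)|^2_{D_\tau}+h\left(u^T\dot B_\tau u+v^T\dot J_\tau v\right)+O(h^2)(|u|^2+|v|^2)\\&\qquad\le(1+\kappa h^2)\,|(u,v)|^2_{D_{\tau+h}}.\end{aligned}$$

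The constants are uniform because $D_\tau$ is smooth and positive definite on $[0,\bar\tau]$. This completes the induction.

*Step 4: Limits.* The kernel $K_n$ runs an Euler scheme and then applies $K$. The scheme approximates

$$dx_t=-\Gamma_t(\nabla U(x_t)-\theta)\,dt+\sqrt2\,\Gamma_t^{1/2}dw_t,\qquad\Gamma_t=J_{\bar\tau-t}^{-1},\quad0\le t\le\bar\tau,$$

where $w$ is a Brownian motion. The coefficients are smooth in $t$ and globally Lipschitz in $x$, so the scheme converges in mean. By (3), $K$ is Lipschitz in total variation. Therefore $K_n((\theta,x),\cdot)$ converges in total variation to

$$\tilde K((\theta,x),\cdot)=E[K(x_{\bar\tau},\cdot)\,|\,x_0=x].$$

Since $c_n\to1$, the matrix $D_{\bar\tau}$ is a normal bound for $\tilde K$.

The diffusion preserves $p_\theta$. For constant $\Gamma$ this is the usual invariance property of Langevin dynamics after a linear change of variables, and the general case follows by piecewise constant approximation. Hence

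$$\int p_\theta(x)K(x,\cdot)\,dx=\int p_\theta(x)\tilde K((\theta,x),\cdot)\,dx.$$

By (3), this density is within $\int|x|_{J_{\bar\tau}}\,p_\theta(x)\,dx$ of $\tilde K((\theta,0),\cdot)$ in total variation. That error tends to $0$ as $\bar\tau\uparrow\log b$. The kernel $\theta\mapsto\tilde K((\theta,0),\cdot)$ has normal bound $B_{\bar\tau}+\eta I$. Letting $\eta\downarrow0$ and $\bar\tau\uparrow\log b$ in Claim 2(c) proves the theorem. □

### Proof of Theorem 1

Apply Theorem 2 with $K(x,\cdot)=\mathcal N(x,\eta I)$, $J=I/\eta$ and $\sigma=\eta$. Then $N=(1+2\eta)L-\eta I$, which is positive definite for small $\eta$. As $\eta\downarrow0$ the smoothed densities converge to $p_\theta$ in $L^1$. So $L^{-1}$ is a normal bound for $\theta\mapsto p_\theta$.

The posterior has the form (4) with $L=P+P^D_{LB}$ and $\theta=Pm$. Claim 2(a) now gives the normal bound $PL^{-1}P$. □

## Appendix B: The Matrix Inequality

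*Proof of Theorem 3* For $S>0$, expanding $(L_j-\sigma_jS^{-1})S(L_j-\sigma_jS^{-1})\ge0$ gives

$$L_jSL_j\ge2\sigma_jL_j-\sigma_j^2S^{-1}.$$

By induction, $V_j\ge N_j(\sigma)$ for every admissible $\sigma$. This proves one direction.

For the other, suppose $N\le V_k$ for all $L_1,\dots,L_k>L$. Work in an orthonormal basis in which $L$ is diagonal and $N$ has non-negative entries. Let $x\ge1$ be the smallest eigenvalue of $L$. For a sequence of vectors $u=(u_0,\dots,u_k)$, put

$$g_j(u)=u_j^Tu_{j-1}-|u_j|_L^2,\qquad c(u)=\sum_{j=1}^k\left(|u_j|_L^2+|u_{j-1}|^2\right).$$

Call $u$ feasible if $g_j(u)\ge0$ for all $j$. By Cauchy–Schwarz, feasibility implies

$$|u_{j-1}|\ge x|u_j|.\tag{12}$$

*Step 1: Every feasible $u$ satisfies $|u_k|_N^2\le c(u)$.* We may assume $u_k\ne0$, so that no $u_j$ vanishes. For $j=k,\dots,1$ in turn, multiply $u_0,\dots,u_{j-1}$ by the factor in $(0,1]$ that makes $g_j=0$. This preserves feasibility and does not increase $c$, so we may assume that every $g_j(u)=0$.

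For $t>1$, put $v_j=t^{k-j}u_j$ and $w_j=v_{j-1}-Lv_j$. Then $w_j^Tv_j>0$, and

$$L_j=L+\frac{w_jw_j^T}{w_j^Tv_j}+I-\frac{v_jv_j^T}{|v_j|^2}$$

satisfies $L_j>L$ and $L_jv_j=v_{j-1}$. By (6),

$$|u_k|_N^2\le|v_k|^2_{V_k}=\sum_{j=1}^k\left(v_j^Tv_{j-1}+|v_{j-1}|^2\right).$$

The right side tends to $c(u)$ as $t\downarrow1$.

The feasible points with $c(u)=1$ form a compact set, on which $|u_k|_N^2$ has a positive maximum. After multiplying $N$ by a constant that is at least $1$, we may assume that the inequality of Step 1 still holds and is an equality at a feasible $\bar u$ with $\bar u_k\ne0$.

*Step 2: Multipliers.* We use the substitution of squares for variables, a standard source of hidden convexity in quadratic programs [16]. Restrict to vectors with non-negative entries and write $u_{j,l}=\sqrt{y_{j,l}}$. As functions of $y\ge0$, each $g_j$ is concave and $c$ is linear. The function $|u_k|_N^2$ is concave in $y$ because the entries of $N$ are non-negative. There is also a point at which every $g_j>0$.

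The Lagrange multiplier theorem for convex programs under Slater's condition therefore gives $\sigma_j\ge0$ such that

$$\mathcal L(u)=c(u)-|u_k|_N^2-2\sum_{j=1}^k\sigma_jg_j(u)\ \ge0$$

whenever $u$ has non-negative entries. Replacing all entries by their absolute values cannot increase $\mathcal L$, so $\mathcal L\ge0$ everywhere.

*Step 3: Size of the multipliers.* It follows that $\mathcal L(\bar u)=0$ and that $\sigma_ig_i(\bar u)=0$ for all $i$. Multiply $\bar u_0,\dots,\bar u_{j-1}$ by $t$ and differentiate $\mathcal L$ at its minimum $t=1$. This gives

$$\sigma_j\,\bar u_j^T\bar u_{j-1}=\sum_{i=1}^{j-1}|\bar u_i|_L^2+\sum_{i=0}^{j-1}|\bar u_i|^2.$$

Hence every $\sigma_j>0$. For $j\ge2$, (12) shows that the right side is at least $3|\bar u_{j-1}|^2$, while $\bar u_j^T\bar u_{j-1}\le|\bar u_{j-1}|^2/x$. So $\sigma_j\ge3x$ for $j\ge2$.

*Step 4: Admissibility.* Minimize $\mathcal L$ over $u_0,u_1,\dots,u_{k-1}$ in that order. When $u_{j-1}$ is reached, the terms containing it are

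$$u_{j-1}^T(I+N_{j-1})u_{j-1}-2\sigma_ju_j^Tu_{j-1}.$$

These are bounded below in $u_{j-1}$ for every $u_j$, and $\sigma_j>0$, so $I+N_{j-1}>0$. Minimizing produces $N_j$ as in (5). At the end we obtain $N_k\ge N>0$.

Each $N_j$ is diagonal. By induction its smallest diagonal entry $n_j$ is in the position of $x$, and

$$n_j=(1+2\sigma_j)x-\frac{\sigma_j^2}{1+n_{j-1}}.$$

If $j\ge2$ and $n_j>0$, then

$$1+n_{j-1}>\frac{\sigma_j^2}{(1+2\sigma_j)x}\ge\frac{9x}{1+6x}>1.$$

Downward induction from $n_k>0$ shows that $\sigma$ is admissible. □

## Appendix C: Proofs Related to the Sampler

**Fact 1** *Let $L_1,\dots,L_k>0$, and run the chain $\delta_{j-1}|\delta_j\sim\mathcal N(L_j^{-1}\delta_j,\ L_j^{-1}+I)$ for $j=k,\dots,1$. Then $\delta_0|\delta_k\sim\mathcal N(\Lambda_k\delta_k,\Lambda_kV_k\Lambda_k^T)$, where $\Lambda_k=L_1^{-1}\cdots L_k^{-1}$. This kernel satisfies (1) with equality for $J=V_k^{-1}$.*

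*Proof* Use induction and the identity $V_j=L_j(V_{j-1}+L_j^{-1}+I)L_j$. □

A single log-concave likelihood function can imitate such a chain. It sends the sampler through $k$ distant regions and has a different curvature in each.

**Claim 3** *Given $\xi$ and $L_1,\dots,L_k>L$, there is a sequence in $\mathcal F$ along which, for every $\delta$,*

$$\|Q^k_{\mathcal M}(\xi+\delta,\cdot)-Q^k_{\mathcal M}(\xi,\cdot)\|\to2\Phi\left(|\delta|_{V_k^{-1}}/2\right)-1.$$

*Proof* Choose $a$ with $aI>L_j$ for all $j$. For a vector $b$, let $t_k=\xi$ and $t_{j-1}=(t_j-b)/a$, and define

$$q_j(T)=\tfrac a2|T|^2+b^TT-\tfrac12|T-t_{j-1}|^2_{aI-L_j},\qquad U=\max_{1\le j\le k}q_j.$$

Each $q_j$ has Hessian $L_j>L$. So $W(T)=U(T)-\frac12|T|_L^2$ is finite and convex, and by Lemma 1 it comes from some $f\in\mathcal F$.

Let $|b|\to\infty$, so that all distances between the points $t_j$ tend to infinity. For fixed $v$,

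$$U(t_{j-1}+v)\ge q_j(t_{j-1}+v)=q_j(t_{j-1})+t_j^Tv+\tfrac12|v|^2_{L_j},$$

with equality once $|b|$ is large. Thus $v\mapsto p_{t_j+\delta}(t_{j-1}+v)$ is proportional to a function that is dominated by $\exp(\delta^Tv-\frac12|v|^2_{L_j})$ and converges to it pointwise.

Consequently, one step from $t_j+\delta$, recentred at $t_{j-1}$, converges in total variation to $\mathcal N(L_j^{-1}\delta,L_j^{-1}+I)$ for each $\delta$. By dominated convergence the composition of these $k$ recentred kernels also converges. Fact 1 identifies the limit. □

*Proof of Theorem 4* Assume item 4. Let $K_0(T,\cdot)=\mathcal N(T,I)$, and let $K_j(T,\cdot)=EQ^j_{\mathcal M}(T+Z,\cdot)$ for $j\ge1$. By Lemma 1,

$$Q^j_{\mathcal M}(\xi,\cdot)=\int p_\xi(T)K_{j-1}(T,\cdot)\,dT.$$

This kernel is continuous in $\xi$ because $K_{j-1}$ is bounded.

The matrix $(I+N_0)^{-1}=I$ is a normal bound for $K_0$. If $(I+N_{j-1})^{-1}$ is a normal bound for $K_{j-1}$, then Theorem 2 shows that $N_j^{-1}$ is one for $Q^j_{\mathcal M}$. Claim 2(b) then shows that $(I+N_j)^{-1}$ is one for $K_j$. By induction $N_k^{-1}$ is a normal bound for $Q^k_{\mathcal M}$, and item 1 follows from $N^{-1}\ge N_k^{-1}$.

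Item 1 implies item 2 by (2), and item 2 implies item 3. Given item 3, Claim 3 yields $|\delta|_{V_k^{-1}}\le|\delta|_{N^{-1}}$ for all $\delta$ and all $L_1,\dots,L_k>L$. Hence $N\le V_k$, and Theorem 3 gives item 4. □

*Proof of Theorem 5* Theorem 4 and (3) give the upper bound. For the lower bound assume $\delta\ne0$, and let $\gamma$ be the supremum of $|\delta|_{V_k^{-1}}$ over $L_1,\dots,L_k>L$. It is finite because $V_k\ge I$. By Claim 3 it suffices to show that $\Delta_k\le\gamma$.

Cauchy–Schwarz gives $\delta\delta^T/\gamma^2\le V_k$. So for $0<\eta<1$, the aligned matrix

$$(1-\eta)\,\delta\delta^T/\gamma^2+\eta I$$

lies below every $V_k$. By Theorem 3 it lies below $N_k(\sigma)$ for some admissible $\sigma$. This implies $\delta^TN_k(\sigma)^{-1}\delta\le\gamma^2/(1-\eta)$. Now let $\eta\downarrow0$. □

*Proof of Corollary 2* Put $x=1/\lambda_1$, $s_0=0$ and $\sigma_j=s_j-1=x(1+xs_{j-1})$. If $N_{j-1}\ge s_{j-1}L$, then

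$$\sigma_j^2(I+N_{j-1})^{-1}\le\sigma_jxI\le\sigma_jL,$$

and so $N_j\ge s_jL$. By Theorem 4, $M/s_k$ is a normal bound in canonical coordinates, which corresponds to $R/s_k$ in the coordinates $\mu$. On the leading eigenvector of $M$, the matrix $M/s_k$ agrees with (7) for $L'=L$. So no smaller multiple works for the reference likelihood.

Write $a(\mu)=R^{1/2}(\mu-\mu^*)/\sqrt{s_k}$. Then (2) becomes

$$\epsilon(Q^k_{\mathcal M},C)\ge E\inf_{\mu\in C}\exp\left(a(\mu)^TZ-\tfrac12|a(\mu)|^2\right).$$

On the set in (8), the infimum of the exponent is $-\rho|Z|-\rho^2/2$. On the set in (9), it is at least $-\rho|A^{-1/2}R^{1/2}Z|-\lambda_1\rho^2/2$. Both bounds follow from Jensen's inequality, since $E|Z|^2=d$ and $E|A^{-1/2}R^{1/2}Z|^2=\mathrm{Tr}\,M$. □

*Proof of Corollary 3* Let $\bar V_0=0$ and $\bar V_j=L+L^2+\dots+L^{2j}$. By (7), the stated inequality is item 2 of Theorem 4 with the aligned matrix $N=\bar V_k$. If all $\lambda_i$ are equal then $\bar V_k=s_kL$, so Corollary 2 gives the inequality, and (7) gives the equality statement.

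Conversely, suppose $\bar V_k\le N_k(\sigma)$ for an admissible $\sigma$. All the matrices involved commute. With $S=I+N_{j-1}$,

$$\bar V_j-N_j=L^2(\bar V_{j-1}-N_{j-1})+(LS-\sigma_jI)^2S^{-1}.$$

Therefore $0\ge\bar V_k-N_k\ge L^{2k-2}(L-\sigma_1I)^2$, which forces $L=\sigma_1I$. □

*Proof of Corollary 4* First let $\mu^0$ take finitely many values with probabilities $p_i$. With $\bar z=\sum_ip_iz_i$, the function

$$F(z)=\bar z\log\bar z-\sum_ip_iz_i\log z_i$$

is an overlap function, and the left side of (1) is minus the mutual information. Corollary 2 and the maximum entropy property of the normal law give

$$\mathcal I(\mu^0;\mu^k)\le\mathcal I\left(\mu^0;(R/s_k)^{1/2}\mu^0+Z\right)\le\tfrac12\log\det\left(I+R\,\mathrm{Var}(\mu^0)/s_k\right).$$

A general $\mu^0$ is the limit of its conditional expectations on finite partitions, which have no larger variance. The joint laws converge weakly by (3), and mutual information is weakly lower semicontinuous, so the bound persists.

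By Lemma 1, the joint posterior density of $(\xi,T)$ is proportional to

$$\exp\left(-\tfrac12|\xi|^2+\xi^TT-\tfrac12|T|_L^2-W(T)\right).$$

Multiplying a normal density by a log-concave function does not increase its variance matrix [1, 2]. Hence $\mathrm{Var}(\xi)\le(I-M)^{-1}$ in stationarity, and

$$\mathcal I(\mu^0;\mu^k)\le\frac12\sum_{i=1}^d\log\left(1+\frac{\lambda_i}{s_k(1-\lambda_i)}\right)\le-\frac d2\log(1-\lambda_1^{2k}).$$

For the reference likelihood with equal $\lambda_i$, the pair $(\mu^0,\mu^k)$ is normal with all canonical correlations equal to $\lambda_1^k$, so equality holds. □
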